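# Exponential Lower Bounds for Two Constructive Methods, Even with Optimally Trained Threshold Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence proofs of the SHIFT and PTI algorithms of Amaldi and Guenin guarantee only one corrected example per new unit. We study how far this can be improved for tasks with $n$ binary inputs. We exhibit a Boolean function, computed with one hidden unit and direct input-to-output connections, on whose truth table both algorithms allocate $\Omega(2^n/n^{3/2})$ units. This holds for every training procedure that meets the condition used in the convergence proofs. When each unit minimizes its number of errors, this bound gives the approximation ratio of SHIFT to within a factor $O(\log n)$. Under the same optimal training, the worst-case size of the SHIFT network and of the first PTI layer is $\Theta(2^n\log n/n)$, whereas a simple suboptimal procedure always achieves $O(2^n/n)$. The results are unconditional, hold however ties are broken, and concern the basic version of SHIFT.

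**Keywords**: Threshold units, constructive algorithms, greedy strategy, lower bounds, approximation ratio.

## 1 Introduction

A constructive algorithm adds threshold units to a network one at a time, and trains each of them to repair errors left by its predecessors. Amaldi and Guenin [2] proposed two such methods: SHIFT, which builds one hidden layer, and PTI, which builds several. For a binary task with $p$ examples, their proofs bound the size of each layer by $p$. Their experiments produced far smaller networks, which raises the question of whether a much better guarantee holds. The most favorable case is that in which a compact network exists and every unit is trained optimally.

Hardness results such as [10] do not answer this question. They are conditional and apply to polynomial time algorithms, while optimal training of one unit is already NP-hard. The closest earlier work we know of is Amaldi's thesis [1] which, as reported in [2], gives examples where greedy strategies with optimal units miss the minimum size. Buhot and Gordon [4] used statistical mechanics to estimate the typical size of the networks built by a related algorithm on random tasks. For decision trees, Kearns and Mansour [9] observed that minimizing the number of errors at each step can stall. Blanc, Lange and Tan [3] proved an exponential gap for a top-down heuristic that splits on single variables. Here the algorithm may choose among all halfspaces at each step, and a lower bound has to control every such choice.

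We prove three results for tasks with $n$ binary inputs.

- For $1\le s\le\sqrt n$, some task that can be performed with $s$ hidden units and direct connections forces both algorithms to allocate $\Omega(s2^n/n^{3/2})$ units. It suffices that each unit make the progress required by the convergence proofs. With optimal training, SHIFT allocates $O(s2^n\log n/n^{3/2})$ units on every task that has such a network.
- Over all tasks, the worst-case size of the SHIFT network and of the first PTI layer under optimal training is $\Theta(2^n\log n/n)$.
- A suboptimal training procedure lowers this worst case to $O(2^n/n)$. Thus the remark in [2, Section 6] that optimal units may be undesirable holds in a quantitative sense.

For $s=1$ the first task has $p=2^n$ examples and yields $\Omega(p/\log^{3/2}p)$ units. The bound $p$ therefore cannot be lowered by more than a polylogarithmic factor, even when one hidden unit suffices.

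Several ingredients are classical. Jeroslow [7] and Zuev and Trishin [15] used well-separated vertices to force many inequalities in an exact description of a subset of the cube. We need a version in which the halfspaces may make errors. The checksum of Section 3 is that of Varshamov and Tenengolts [14]. The logarithmic analysis of greedy covering is due to Johnson [8] and Lovász [11], and our use of many block sizes in Section 4 is modelled on Johnson's examples.

Section 2 recalls the algorithms. Section 3 treats tasks that have a compact network, and Section 4 arbitrary binary tasks. Section 5 gives a linear lower bound for real-valued inputs, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Global strategies

A *task* is a pair $(T^+,T^-)$ of disjoint finite sets of input vectors, with targets 1 and 0 respectively. We identify a unit with the halfspace $D$ on which it is ON. The *gain* of a set $D$ is
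$$\operatorname{gain}(D)=|D\cap T^+|-|D\cap T^-|,$$
so a unit makes $|T^+|-\operatorname{gain}(D)$ errors.

SHIFT [2, Section 3.1] first trains the output unit, which is connected to the inputs. While errors remain, let $E$ be the set of errors of the more frequent type, wrongly-on or wrongly-off. Let $F$ be the set of correctly classified vectors with the same network output as those of $E$. A new hidden unit $D$ is trained on $(E,F)$. Its weight to the output, positive for wrongly-off errors and negative otherwise, is chosen to minimize the total number of errors. One available choice reverses the output on exactly the examples in $D\cap(E\cup F)$. Hence the number of errors drops by at least $\operatorname{gain}(D)$.

For PTI [2, Section 4.1] we need only the first layer, whose first unit is trained on the given task. A *class* consists of the examples on which the existing units have a given pattern of outputs. It is *faithful* if these examples have the same original target. After a unit $D$ has been trained, the next subtask is obtained by inverting the targets on $D$ and discarding the faithful classes. The number of positive vectors in the subtask thus drops by at least $\operatorname{gain}(D)$. When none is left, all classes are faithful and the layer is finished.

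### 2.2 Training single units

Training is *admissible* if every unit has gain at least 1 on its subtask, and *optimal* if every unit has maximum gain. The convergence proofs in [2] assume at most $\min\{|T^+|,|T^-|\}-1$ errors per unit, which implies admissibility. Ties are broken arbitrarily throughout.

Let $Q=\{0,1\}^n$. We write $x^J$ for the vertex $x$ with the coordinates in $J$ flipped, and abbreviate this to $x^i$ or $x^{ik}$ for small $J$. The ball
$$B_r(u,I)=\{u^J: J\subseteq I,\ |J|\le r\}$$
is the halfspace $\sum_{i\in I}|x_i-u_i|+(r+1)\sum_{i\notin I}|x_i-u_i|\le r$. For $r=1$ we call it a *star*. Single vertices are stars, so optimal training is admissible on binary tasks.

If $o$ is a vertex maximizing the total input of a nonempty halfspace $D\subseteq Q$, then
$$D=\Big\{o^J:\sum_{i\in J}\alpha_i\le\theta\Big\}\qquad\text{for some }\alpha_1,\dots,\alpha_n,\theta\ge0. \tag{1}$$

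**Lemma 2.1** *Let $V\ge1$. An integer $e\le 2^n$ that drops by at least $\max\{1,e/V-1\}$ at each step reaches zero within $O(V\log(2+2^n/V))$ steps.*

PROOF While $e\ge 2V$, each step multiplies $e$ by at most $1-1/(2V)$. Afterwards at most $2V$ steps remain. □

Consider a task $(P,N)$ with $N\ne\emptyset$, in which $P$ is partitioned into $M\ge2$ *blocks*. We call it a *trap* for admissible (resp. optimal) training if the following holds. For every nonempty union $E$ of blocks and every admissible (resp. optimal) unit $D$ for $(E,N)$, the set $D\cap E$ is a single block and $D\cap N=\emptyset$.

**Lemma 2.2** *On a trap with $M$ blocks, under the corresponding training,* SHIFT *allocates exactly $M$ units, output unit included, and the first* PTI *layer has exactly $M$ units.*

PROOF Suppose that all units so far avoid $N$, and that the positive vectors outside them form a nonempty union $E$ of blocks.

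For SHIFT, the errors are inductively the vectors of $E$, so the next subtask is $(E,N)$. The next unit meets it in one block, and the best output weight corrects that whole block.

For PTI, every class on which some unit is ON lies in $P$ and is discarded. The remaining class $E\cup N$ has undergone no inversion, so the subtask is again $(E,N)$.

In both cases each unit removes exactly one block from $E$. □

## 3 Tasks with compact networks

### 3.1 Description

Let $n\ge8$, let $1\le s\le\sqrt n$ be an integer, and put $L(x)=\sum_{i=1}^n ix_i$. For an integer $t$, define
$$P=\{x\in Q: L(x)\in\{t,\,t+2n,\,\dots,\,t+2n(s-1)\}\},\qquad N=Q\setminus P .$$

Take hidden units $z_1,\dots,z_s$, where $z_j$ is ON when $L(x)>t+2n(j-1)$. For large $\Lambda$, the total input
$$L(x)-t-2n(z_1+\dots+z_{s-1})-\Lambda z_s$$
is zero on $P$ and negative on $N$. So $s$ hidden units with direct connections perform the task. Without direct connections $2s$ hidden units suffice, two for each value of $L$.

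We now choose $t$. For uniform $x$, the variance of $L$ is at most $n^3/4$. By Chebyshev's inequality, $L$ is within $n^{3/2}$ of its mean on at least three quarters of $Q$. This interval contains at most $\lfloor\sqrt n\rfloor+1$ integers of each residue modulo $2n$. Its integers are therefore covered by at most $2n\cdot2\sqrt n/s$ progressions of length $s$ and difference $2n$. For the best of these,
$$|P|\ge \frac{3}{16}\,\frac{s\,2^n}{n^{3/2}}. \tag{2}$$

### 3.2 An example

The mechanism is already visible in the symmetry problem, the case $K=0$ of the $K$-similarity benchmark of [2]. The input is a pair $(y,y')$ of vectors of length $n/2$, and the target is 1 when $y=y'$. Two hidden units suffice [13]. Run SHIFT on the full truth table with admissible training.

While only wrongly-off errors have been treated, we claim that $(y,y')$ is wrongly-on only if $(y,y)$ and $(y',y')$ are both ON. A halfspace containing $(y,y)$ and $(y',y')$ contains $(y,y')$ or $(y',y)$, since the two pairs have the same sum. By induction, a unit containing $m$ vectors of $E$ therefore contains at least $\binom m2$ vectors of $F$. Admissibility forces $m\in\{1,2\}$, with exactly $m-1$ vectors of $F$. If $m=2$ and the vector of $F$ is switched on, then so are both vectors of $E$, because the number of errors drops. This preserves the claim.

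After $k$ units there are thus at least $2^{n/2}-2k$ wrongly-off errors and at most $k$ wrongly-on errors. The former remain more frequent while $k<2^{n/2}/3$, so at least $2^{n/2}/3$ units are allocated. The task of Section 3.1 nearly squares this number.

### 3.3 Network size

**Theorem 3.1** *On the task of Section 3.1, with any admissible training, the* SHIFT *network and the first* PTI *layer each have at least $\frac3{16}s2^n/n^{3/2}$ units.*

PROOF Flipping one or two coordinates changes $L$ by a nonzero amount of absolute value less than $2n$. Distinct vectors of $P$ are therefore at Hamming distance at least 3. Their neighborhoods are disjoint and contained in $N$.

Let $E\subseteq P$, and let $D$ be admissible for $(E,N)$, written as in (1). A vertex $x\in D$ at distance $d(x,o)$ from $o$ has $d(x,o)$ neighbors closer to $o$, and all of them lie in $D$. Hence
$$1\le\operatorname{gain}(D)\le\sum_{x\in D\cap E}\big(1-d(x,o)\big).$$
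This requires $o\in E$. Any other term would then be at most $-2$, so $D\cap E=\{o\}$. Admissibility now gives $D\cap N=\emptyset$. The task is thus a trap whose blocks are single vertices, and we conclude by Lemma 2.2 and (2). □

For $n=25$ and $s=1$, this is more than 50,000 units in place of one hidden unit.

We next show that no example can be much worse for optimally trained SHIFT. Say that a binary task has *width at most $s$* if it is consistent with a function $f$ that equals 1 exactly when
$$v_0(x)=\sum_i w_{0i}x_i+\varphi(z_1(x),\dots,z_s(x))\ge0,$$
where the $z_j$ are threshold units and $\varphi$ is any real function. This covers one hidden layer of $s$ units with direct connections. It also covers layered networks of any depth with $s$ units in the first layer.

**Theorem 3.2** *With optimal training,* SHIFT *allocates $O(s2^n\log n/n^{3/2})$ units on every binary task of width at most $s$, where $s\ge1$.*

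PROOF Assume $n\ge 8$. Let $v_j$ be the total input of $z_j$, with weights $w_{ji}$. After adding a small positive constant to each of $v_0,\dots,v_s$, none of them vanishes on $Q$. Put
$$r_i(x)=\max_{1\le j\le s}\frac{|w_{ji}|}{|v_j(x)|},\qquad q_i(x)=\frac{|w_{0i}|}{|v_0(x)|},\qquad \kappa=\lceil n/8\rceil\le n/4 .$$
Let $Z_r$ be the set of vertices with $r_i\ge1/5$ for at least $\kappa$ coordinates $i$. Define $Z_q$ likewise, and let $Z=Z_r\cup Z_q$. Call a vertex *interior* if $\max\{r_i,q_i\}<1/4$ for at least $n/2$ coordinates. We establish three claims.

**Claim 1:** $|Z|=O(s2^n/\sqrt n)$.

We use Erdős's theorem [5]: if $t$ reals have absolute value at least $a>0$, then at most $\binom t{\lfloor t/2\rfloor}\le 2^t/\sqrt t$ of their subset sums lie in a half-open interval of length $a$.

Let $x$ be uniform in $Q$. If $w_{ji}\neq0$ is the $t$-th largest weight of $z_j$ in absolute value, then $|v_j(x)|\le5|w_{ji}|$ with probability at most $11/\sqrt t$. So the number $R(x)$ of coordinates with $r_i(x)\ge1/5$ satisfies $\mathbb E R\le22s\sqrt n$. Markov's inequality gives the bound for $Z_r$.

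For $Z_q$, complement coordinates so that all $w_{0i}\ge0$. Let $H$ index the $\kappa$ largest of these weights, and let $a$ be the smallest weight indexed by $H$. Then $Z_q=\{x:|v_0(x)|\le5a\}$, and we may assume $a>0$. Let $\psi$ be $v_0/(6a)$ truncated to $[-1,1]$. Let $\partial_i\psi(x)$ be the change in $\psi$ as $x_i$ goes from 0 to 1.

If $i\in H$ and $r_i(x)<1/5$, flipping $x_i$ changes no $z_j$. In that case $\partial_i\psi(x)\ge0$, and $\partial_i\psi(x)\ge1/6$ if $x\in Z_q$. In every case $\partial_i\psi(x)\ge-2$. Thus
$$\sum_{i\in H}\partial_i\psi(x)\ge\frac\kappa6\,\mathbf 1_{Z_q}(x)-3R(x).$$
The left side has expectation $2\,\mathbb E\big[\psi(x)\sum_{i\in H}(2x_i-1)\big]$, which is at most $2\sqrt\kappa$ by the Cauchy–Schwarz inequality. Hence $\Pr[x\in Z_q]=O(s/\sqrt n)$. ⋄

**Claim 2:** *A vertex $x$ that is not interior has at least $n/2$ neighbors in $Z$.*

Suppose first that $r_i(x)\ge1/4$ for at least $\kappa$ coordinates, and let $H$ index the $\kappa$ largest values $r_i(x)$. Take $k\notin H$ and $i\in H$, and let $j$ attain the maximum defining $r_i(x)$. Then
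$$|v_j(x^k)|\le(1+r_k(x))|v_j(x)|\le(1+r_i(x))|v_j(x)|.$$
So $r_i(x^k)\ge r_i(x)/(1+r_i(x))\ge1/5$ for all $i\in H$, and $x^k\in Z_r$.

Otherwise $q_i(x)\ge1/4$ for at least $n/2-\kappa\ge\kappa$ coordinates. Apply the same argument to $q$, using only those $k$ with $r_k(x)<1/4$, so that $\varphi$ does not change. This gives at least $n-2\kappa\ge n/2$ neighbors in $Z_q$. ⋄

**Claim 3:** *Let $I(u)=\{i:\max\{r_i(u),q_i(u)\}<1/2\}$. Then $f$ is constant on $B_2(u,I(u))$, and each interior vertex lies in this ball for at least $\binom{\lceil n/2\rceil}2$ vertices $u$.*

Flipping at most two coordinates of $I(u)$ changes no $z_j$, and therefore changes $v_0$ by less than $|v_0(u)|$. This proves the first assertion. Now let $i\neq k$ be two coordinates at which $r$ and $q$ are below $1/4$ at $x$, and put $u=x^{ik}$. The same reasoning gives $|v_j(u)|>|v_j(x)|/2$ for $0\le j\le s$. Hence $i,k\in I(u)$. ⋄

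Suppose now that the current network makes $e$ errors, so that $|E|\ge e/2$. The vectors of $E$ all have the same target, and those of $F$ have the opposite one.

If at least half of $E$ is interior, then by averaging some ball of Claim 3 contains $\Omega(en^2/2^n)$ vectors of $E$ and none of $F$. Otherwise, by Claim 2, some $u\in Z$ has at least $en/(8|Z|)$ neighbors in $E$. Together with $u$ they form a star containing at most one vector of $F$.

In both cases the optimal gain is at least $e/V-1$, where $V=Cs2^n/n^{3/2}$ for an absolute constant $C$. Lemma 2.1 completes the proof. □

Define the *approximation ratio* of SHIFT as the largest ratio, over non-separable tasks with $n$ binary inputs, between its number of hidden units and the minimum for one hidden layer with direct connections.

**Corollary 3.3** *With optimal training, the approximation ratio of* SHIFT *is $\Omega(2^n/n^{3/2})$ and $O(2^n\log n/n^{3/2})$.*

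### 3.4 Variants

Under optimal training, the imbalance between $P$ and $N$ is not essential. Add an input, and give target 1 to every vector on which it equals 1. One large direct weight accounts for this change. An optimal first unit is ON exactly on the new half of the cube and on one vector of $P$. The run then continues as before.

A refinement in [2, Section 3.4] prunes from $F$ the vectors whose total input is below that of every wrongly-off vector. With optimal training this version still allocates $\Omega(2^n/n^{3/2})$ units on a task that four hidden units perform.

To see this, let $P_0\subseteq\{0,1\}^{n-2}$ be the positive set of Section 3.1 for $s=1$. For large $n$, the set $W=P_0\cup\{\mathbf 0,\mathbf 1\}$ has minimum distance at least 3. Take the blocks
$$\{\mathbf 0\}\times\{00,01,10\},\qquad \{y\}\times\{00,01\}\quad(y\in P_0),\qquad \{(\mathbf 1,11)\},$$
and make all other vertices negative. Every block is a star. The first and last need one hidden unit each, and the union of the others is defined by one linear equation, which needs two.

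The four sections of a halfspace obtained by fixing the last two inputs have a common maximizer $o$. By the count in Theorem 3.1, positive gain requires $o\in W$. Any other vector of $W$ in a section then contributes at most $-2$ together with its neighbors. Hence the optimal units are exactly the largest remaining blocks. The output unit is therefore the first block, which forces all its input weights to be negative. So $(\mathbf 1,11)$ has the smallest total input in the cube. As it is corrected last, nothing is ever pruned.

We do not analyze the further variant of [2] in which a unit is retrained after its output weight has been chosen.

## 4 Arbitrary binary tasks

### 4.1 Description

Taking $s=\lfloor\sqrt n\rfloor$ in Theorem 3.1 gives $\Omega(2^n/n)$ units. To gain a logarithmic factor we plant stars of $\Theta(\log n)$ different sizes, with on the order of $2^n/n$ stars of each size. For large $n$, put
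$$\ell=\Big\lfloor\frac{\log_2n}{400}\Big\rfloor,\qquad \rho=\frac{\ell}{20n},\qquad \delta=n^{-0.99},\qquad \delta_j=2^{j-\ell}\delta,\qquad g_j=n(1-\rho)^{n-1}\delta_j ,$$
where $1\le j\le\ell$. Since $(1-\rho)^{n-1}\ge2^{-\ell}$, we have $g_j\ge n^{0.005}$.

Call a vertex odd or even according to its number of ones, and make the following choices independently. Each odd vertex becomes a *center of type $j$* with probability $1/(20n)$ for each $j$, and is not a center with probability $1-\rho$. Each even vertex $x$ receives a uniform label $\lambda_x\in[0,1]$.

An even vertex $x$ is a *leaf* of a center $c$ of type $j$ if $c$ is the only center adjacent to $x$ and $\lambda_x\le\delta_j$. The leaf is then also said to have type $j$. A center and its leaves form a *cluster*. The clusters are disjoint stars. They lie in the set $Y$ consisting of the centers and the even vertices with $\lambda_x\le\delta$. Vertices belong to $Y$ independently, each with probability at most $\delta$.

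We remove two kinds of defects. First, an odd vertex is *irregular* if, for some $j$, one of the following holds:

- it is a center of type $j$ with fewer than $g_j/2$ leaves;
- it is not a center and is adjacent to more than $g_j/8$ leaves of type $j$.

Second, a *core* is a set which, after renumbering the coordinates, has the form
$$\Big\{o^J: J\subseteq\{1,\dots,K\},\ \sum_{i\in J}\alpha_i\le\theta\Big\},$$
where $K\ge3$, $0\le\alpha_1\le\dots\le\alpha_K$ and $\alpha_2+\alpha_K\le\theta$. A core is *dense* if it has at least 8 vertices and more than half of them lie in $Y$.

Delete every cluster that meets a dense core, or that contains an irregular vertex or a neighbor of one. Let $X$ be the union of the surviving clusters. The task is $(P,N)$, where $P$ is the set of leaves in $X$ and $N=Q\setminus X$. Each block consists of the leaves of one surviving cluster. The surviving centers are not part of the task.

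### 4.2 Network size

**Theorem 4.1** *With optimal training, the* SHIFT *network and the first* PTI *layer have $O(2^n\log n/n)$ units on every task with $n$ binary inputs. For all large $n$ there is a task on which both have $\Omega(2^n\log n/n)$ units, however ties are broken.*

PROOF For any $E\subseteq Q$, some vertex has at least $n|E|/2^n$ neighbors in $E$. A subtask with positive set $E$ therefore admits a star of gain at least $n|E|/2^n-1$. Lemma 2.1 with $V=2^{n+1}/n$ gives the upper bound for both algorithms. The lower bound rests on three claims.

**Claim 1:** *An odd vertex $u$ is irregular with probability at most $\exp(-\Omega(n^{0.005}))$.*

We use the following consequence of [6, Theorem 1.1]. Let $S$ be a sum of indicators that are functions of independent variables, each variable affecting at most two indicators. If $\mathbb ES=\mu$, then each of the events $S\le\mu/2$ and $S\ge2\mu$ has probability at most $e^{-\mu/16}$.

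Condition on the status of $u$. Whether $u^i$ is a leaf of type $j$ depends only on its label and on the status of the vertices $u^{ik}$, $k\neq i$. The bound therefore applies to the number of such neighbors. If $u$ is a center of type $j$, then $\mu=g_j$. If $u$ is not a center, then
$$\mu=n(n-1)\frac1{20n}(1-\rho)^{n-2}\delta_j=(1+o(1))\frac{g_j}{20},$$
so $2\mu\le g_j/8$. A union bound over $j$ proves the claim. ⋄

**Claim 2:** *The expected number of vertices lying in dense cores is $O(2^nn^{-1.12})$.*

The sets $J$ of a core include the empty set, all $K$ singletons, and all pairs meeting $\{1,2\}$. A core with $m$ vertices thus satisfies $m\ge3K-2$. For given $m$, there are at most $2^n\,m\,n^{(m+2)/3}$ choices of $o$, $K$ and the ordered list of coordinates.

Arrange the sets $J$ in a tree, the parent of $J$ being $J$ without its largest element. Since the $\alpha_i$ are sorted, the indices that extend $J$ to a child form an interval starting at $\max J+1$, where $\max\emptyset=0$. The family of sets is therefore determined by the shape of a rooted plane tree with $m$ nodes. There are at most $4^m$ such shapes.

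A fixed core is dense with probability at most $2^m\delta^{(m+1)/2}$. For $m\ge8$ we have $(m+2)/3-0.495(m+1)\le-0.14m$. The expectation is thus at most
$$2^n\sum_{m\ge8}m^2\,8^m\,n^{-0.14m}=O(2^nn^{-1.12}).\qquad\diamond$$

The clusters are disjoint, so Claims 1 and 2 show that $o(2^n/n)$ of them are deleted in expectation. The expected number of clusters is $2^{n-1}\rho$. Fix an outcome in which $\Omega(2^n\log n/n)$ clusters survive. By Lemma 2.2, it remains to prove the following.

**Claim 3:** *The task is a trap for optimal training.*

Let $E$ be a nonempty union of blocks, and call a center *active* if it survives and its block lies in $E$. Let $g$ be the largest size of a block in $E$, and $j$ the largest type occurring in $E$. Surviving centers are not irregular, so $g\ge g_j/2>14$. The cluster of a largest block has gain $g$ on $(E,N)$.

We first note that
$$\text{an odd vertex that is not an active center has at most } g/2 \text{ neighbors in } E. \tag{3}$$
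Indeed, a center that is not active has none, since a leaf is adjacent to only one center. An irregular vertex has none, by the deletion rule. Any other such vertex has at most $\sum_{i\le j}g_i/8\le g_j/4\le g/2$.

Let $D$ be optimal for $(E,N)$, so that $\operatorname{gain}(D)\ge g$. Write $D$ as in (1), with $\alpha_1\le\dots\le\alpha_n$. Let $K\ge3$ be the largest index with $\alpha_2+\alpha_K\le\theta$, or put $K=2$ if there is none. Split $D$ into the *head*
$$D'=\{o^J\in D: J\subseteq\{1,\dots,K\}\}$$
and the *tail*, which is the union of the sets $D_i=\{o^J\in D:\max J=i\}$ for $i>K$. By the choice of $K$,
$$D_i\subseteq\{o^i,\,o^{1i}\}.$$

If $|D'|\ge8$, then $D'$ is a core. It is either not dense or disjoint from $X$, so at most half of it lies in $X$. The rest lies in $N$. Its gain is then at most 0, and at most $-1$ if $o$ is an active center, because $o\in X\setminus E$ in that case. Whatever its size, the head has gain at most 7.

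Suppose that $o$ is even. The only vertex of $D_i$ that can lie in $E$ is $o^{1i}$, a neighbor of the odd vertex $o^1$. If $o^1$ is not an active center, the tail has gain at most $g/2$ by (3). If $o^1$ is an active center and $o^{1i}\in D_i\cap E$, then $o^i$ is not a center, since a leaf is adjacent to only one. Hence $o^i\in D_i\cap N$, and the tail has gain at most 0. Either way $\operatorname{gain}(D)\le7+g/2<g$, a contradiction.

So $o$ is odd, and the gain of the tail is at most the number of neighbors of $o$ in $E$. By (3), the same contradiction arises unless $o$ is an active center. The tail then has gain at most $g$, so the head has nonnegative gain. This forces $|D'|\le7$.

A set $J$ with three elements has eight subsets, so all of $D$ is now within distance 2 of $o$. The even vertices of $D$ are therefore neighbors of $o$, and $D\cap E$ is contained in the block of $o$. That block has at most $g$ vertices, while $\operatorname{gain}(D)\ge g$. Hence $D\cap E$ is the whole block and $D\cap N=\emptyset$. □

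### 4.3 A suboptimal training procedure

The logarithm in Theorem 4.1 is caused by optimal training itself. To remove it we use the partition of the cube into stars given by a Hamming code, a device going back to Lupanov [12].

**Proposition 4.2** *There is an admissible training procedure with which the* SHIFT *network and the first* PTI *layer have $O(2^n/n)$ units on every task with $n$ binary inputs.*

PROOF Let $r=\lfloor\log_2(n+1)\rfloor$. The Hamming code on the first $2^r-1$ coordinates partitions $Q$ into $2^{n-r}<2^{n+1}/n$ stars, which we call cells. Given a subtask, choose a cell containing $a\ge1$ of its positive vectors. If $a=1$, return that vector alone. Otherwise return the star formed by these $a$ vectors and the center of the cell. The gain is at least $\max\{1,a-1\}$, and no error is created outside the cell.

For PTI, the first visit to a cell leaves at most one positive vector there, and the second leaves none.

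For SHIFT, a visit replaces the $a$ errors of the treated type by at most $\min\{1,a-1\}$ errors. A cell is thus visited at most twice for one type before its first visit for the other type. After that visit it contains at most two errors, so at most two more visits follow. Each cell accounts for at most five hidden units. □

## 5 Real-valued inputs

In [2], real inputs are mapped to a sphere by stereographic projection, so that every example can be separated from the others. In this setting the linear bound on the size of a layer is tight up to a constant factor.

**Proposition 5.1** *For every $M\ge3$ there is a task with $p=5M$ examples in the plane which, after stereographic projection, can be performed with one hidden unit and direct connections. With any admissible training on the projected task, the* SHIFT *network and the first* PTI *layer have exactly $p/5$ units.*

PROOF We describe the projected points. Place $M$ equally spaced positive points on the equator, dividing it into $M$ arcs. At two interior longitudes of each arc, place a pair of negative points at latitudes $\pm\varepsilon$. For small $\varepsilon$, the midpoint of each pair lies in the convex hull of its arc.

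Let $h$ denote height above the equator, and let the unit $z$ be ON when $h$ is at least the height of the upper points. For large $\Lambda$, the total input $h-\Lambda z$ performs the task.

A halfspace meets the equator in a connected set. If it contains $m\ge1$ positive points, it contains at least $m-1$ whole arcs. It then contains at least one point of each pair on those arcs, hence at least $2(m-1)$ negative points. For any set $E$ of positive points, gain at least 1 thus requires exactly one point of $E$ and no negative point. The task is a trap with singleton blocks, and Lemma 2.2 applies. □

## 6 Concluding remarks

The guarantee of one corrected example per unit is close to the truth, even for tasks with a one-unit hidden layer. In Theorem 3.1 the useful hidden unit makes many errors on its subtask, so the condition that ensures convergence also excludes it. No improvement of the local training procedure that respects this condition can help. These are worst-case statements, and they do not conflict with the experiments of [2].

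Three questions remain. A factor $\log n$ separates the two bounds of Corollary 3.3. Our upper bounds for PTI concern only its first layer, and we do not know its worst-case depth under optimal training. Finally, Theorem 4.1 gives $\Omega(p\log\log p/\log p)$ units for binary tasks with $p$ examples. We do not know whether binary tasks in higher dimension can force $\Omega(p)$ optimally trained units, as real-valued ones do.

## References

[1] E. Amaldi. *From finding maximum feasible subsystems of linear systems to feedforward neural network design.* PhD thesis, Swiss Federal Institute of Technology, Lausanne, 1994.

[2] E. Amaldi and B. Guenin. Two constructive methods for designing compact feedforward networks of threshold units. *International Journal of Neural Systems*, 8, 1997.

[3] G. Blanc, J. Lange, and L.-Y. Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. arXiv:1911.07375, 2019.

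[4] A. Buhot and M. B. Gordon. Storage capacity of a constructive learning algorithm. arXiv:cond-mat/9909248, 1999.

[5] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.

[6] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 47:99–108, 2015. arXiv:1205.1478.

[7] R. G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics*, 11:119–124, 1975.

[8] D. S. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 9:256–278, 1974.

[9] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58:109–128, 1999.

[10] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41:67–95, 1994.

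[11] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13:383–390, 1975.

[12] O. B. Lupanov. On the synthesis of contact networks. *Doklady Akademii Nauk SSSR*, 119:23–26, 1958.

[13] D. E. Rumelhart, G. E. Hinton, and R. J. Williams. Learning representations by back-propagating errors. *Nature*, 323:533–536, 1986.

[14] R. R. Varshamov and G. M. Tenengolts. Codes which correct single asymmetric errors. *Avtomatika i Telemekhanika*, 26:288–292, 1965.

[15] Yu. A. Zuev and V. N. Trishin. Theorem on homogeneous monotone functions, as presented in S. Jukna, *How many linear inequalities do we need to represent monotone Boolean functions?*, web.vu.lt/mif/s.jukna/boolean/comment16.html.
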